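# Sharp growth rates for approximate strong KKT multipliers in convex polynomial multiobjective optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**
The multipliers of an approximate strong Karush–Kuhn–Tucker (ASKKT) sequence may be unbounded. We ask how large they must be to reach accuracy $\varepsilon$ when the objectives and constraints are convex polynomials of degree at most an even number $D$. We attach an integer depth $d$ to each efficient point and show, without any regularity condition, that the least size lies between constant multiples of $\varepsilon^{-d}$ and $\varepsilon^{-(D-1)(1+\theta+\dots+\theta^{d-1})}$, where $\theta=\max\{1,(D-1)/2\}$. Both exponents are attained, and they coincide for quadratic data. We then consider linear constraints and $q\ge1$ nonaffine objectives. Every efficient point in a bounded set lies within $\varepsilon$ of a weighted-sum solution whose weight ratios obey the same upper bound, uniformly, with $q$ and $D/2$ in place of $d$ and $\theta$. This exponent is also sharp.

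**Keywords** Multiobjective optimization · Approximate strong KKT conditions · Unbounded multipliers · Convex polynomials · Properly efficient solutions

**Mathematics Subject Classification** 90C29 · 90C46 · 90C25

## 1 Introduction

Sequential optimality conditions hold without constraint qualifications, which makes them natural stopping tests. The approximate KKT (AKKT) condition of Andreani et al. (2011) was carried over to multiobjective problems by Giorgi et al. (2016). Feng and Li (2018) strengthened it to the ASKKT condition, in which every objective has a multiplier of at least one, and proved that this holds at each local efficient point.

The price of this generality is that the multipliers may diverge. Feng and Li assume bounded objective multipliers in their sufficiency theorem, and they impose a cap $\lambda_{\max}$ in their proximity measure. This raises a question: *how large must the multipliers be to certify an efficient point with accuracy $\varepsilon$?*

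Haeser et al. (2021) studied boundedness of the multipliers of interior point methods, and Lu et al. (2026) computed divergence rates for Uzawa and augmented Lagrangian methods on model problems. Both works concern particular algorithms, whereas we minimize over all certificates. The closest general results are the Hölder error bounds of Wang and Pang (1994) and Borwein et al. (2014). Recently, Yi et al. (2026) obtained the sharp exponent $D^{-\min\{m,n\}}$ for $m$ convex polynomial inequalities of degree at most $D$ in $n$ variables. In such bounds, each level of degeneracy costs a factor $D$ in the exponent. The same loss occurs for ASKKT multipliers if a complementarity condition is added (Example 4.1).

In this paper, we show that the ASKKT condition itself is cheaper for convex polynomial data. For quadratics, the exponent equals the number $d$ of levels, while complementarity can raise it to $2^d-1$. For $D\ge4$, the worst-case factor per level is exactly $(D-1)/2$. These results appear to be new even for scalar AKKT sequences.

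A cap must be chosen before the limit point is known, so we also seek a uniform bound. Under linear constraints we obtain one with the sharp factor $D/2$, and it is achieved by properly efficient points. This gives a rate, in the decision space, for the density of properly efficient points, a property going back to Arrow et al. (1953). We know of no earlier sharp rate of this kind.

Section 2 fixes the notation. Sections 3 and 4 establish the lower and upper bounds at a fixed point. Section 5 treats the uniform bound, and Sect. 6 contains final remarks.

## 2 Preliminaries

We consider the problem

$$\min\ f(x):=(f_1(x),\dots,f_p(x))\quad\text{subject to}\quad g_j(x)\le0,\ j=1,\dots,m, \tag{1}$$

on $\mathbb R^n$, with feasible set $X$. Let $I:=\{1,\dots,p\}$, and let $A(x^0)$ index the constraints active at $x^0$. We assume throughout:

(H) all $f_i$ and $g_j$ are convex polynomials of degree at most $D$, where $D\ge2$ is even.

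A point $x^0\in X$ is *efficient* if every $x\in X$ with $f(x)\le f(x^0)$ has $f(x)=f(x^0)$. A minimizer over $X$ of a positively weighted sum of the objectives is properly efficient (Geoffrion 1968). We put

$$\theta:=\max\Big\{1,\frac{D-1}2\Big\},\qquad \sigma:=\frac D2,\qquad \kappa_k(t):=(D-1)\sum_{j=0}^{k-1}t^j .$$

The letters $c,C$ denote positive constants that are independent of $\varepsilon$ and may change from line to line. The accuracy $\varepsilon>0$ is always sufficiently small.

**Definition 2.1** We call $(x,\lambda,\mu)$ an *$\varepsilon$-triple* at $x^0\in X$ if

(E0) $\|x-x^0\|\le\varepsilon$,

(E1) $\big\|\sum_i\lambda_i\nabla f_i(x)+\sum_j\mu_j\nabla g_j(x)\big\|\le\varepsilon$,

(E2) $\lambda_i\ge1$ for all $i\in I$,

(E3) $\mu\ge0$, and $\mu_j=0$ for $j\notin A(x^0)$.

We denote by $M(x^0,\varepsilon)$ the infimum of $\|(\lambda,\mu)\|_\infty$ over all such triples.

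Thus $x^0$ is an ASKKT point exactly when $\varepsilon$-triples exist for every $\varepsilon>0$. Theorem 3.1 of Feng and Li (2018) states that this is so at every local efficient point.

We also use the bound of Hoffman (1952): for each matrix $B$ there is $C$ such that $\operatorname{dist}(x,\{y\mid By\le b\})\le C\|(Bx-b)_+\|$ for all $x$ and all $b$ making the set nonempty.

**Lemma 2.1** *Let $\varphi$ be a convex polynomial of degree at most $D$, and put $B_x(v):=\varphi(x+v)-\varphi(x)-\langle\nabla\varphi(x),v\rangle$. The zero set of $B_x$ is a subspace $L(\varphi)$ independent of $x$. Each $B_x$ is invariant under translations by $L(\varphi)$, and $\nabla\varphi(x)-\nabla\varphi(0)\perp L(\varphi)$. If $P$ is the orthogonal projection onto $L(\varphi)^\perp$, then for each $R>0$ there are $c,C$ with*

$$c\|Pv\|^D\le B_x(v)\le C\|Pv\|^2\qquad(\|x\|\le R,\ \|v\|\le1). \tag{2}$$

*Proof* If $B_x(v)=0$, the nonnegative convex polynomial $B_x$ vanishes on $[0,v]$, hence on $\mathbb Rv$. A finite convex function that is constant on one line is constant on all parallel lines (Rockafellar 1970, Sect. 8). Therefore $\varphi(y+tv)=\varphi(y)+t\langle\nabla\varphi(x),v\rangle$ for all $y$ and $t$. This yields the assertions about $L(\varphi)$, and Taylor's formula gives the upper bound.

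For a unit vector $e\perp L(\varphi)$, the polynomial $Q(t):=B_x(te)=\sum_{j\le D}c_jt^j$ is nondecreasing for $t\ge0$. Equivalence of norms, applied to $s\mapsto Q(st)$ on $[0,1]$, gives $t^DQ(1)\le\sum_j|c_j|t^j\le CQ(t)$ for $t\in[0,1]$. By compactness, $Q(1)\ge c$. □

For fixed $x$, the lower estimate in (2) is known; see Yi et al. (2026, Proposition 2.3).

## 3 A lower bound for the multipliers

In this section and the next, we translate the feasible point $x^0$ to the origin. Let $N$ be the disjoint union of $I$ and $A(x^0)$. For $i\in N$, let $\varphi_i$ be $f_i-f_i(0)$ or the corresponding active constraint. Write

$$a_i:=\nabla\varphi_i(0),\qquad h_i:=\varphi_i-\langle a_i,\cdot\rangle\ge0,\qquad L_i:=L(\varphi_i),$$

and collect the multipliers in a vector $\xi\in\mathbb R^N_+$. The critical cone is $\mathcal C:=\{v\mid\langle a_i,v\rangle\le0,\ i\in N\}$.

**Definition 3.1** Starting from $N_0:=\emptyset$ and $U_0:=\mathbb R^n$, define

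$$N_k:=\{i\in N\mid\langle a_i,v\rangle=0\ \ \forall v\in\mathcal C\cap U_{k-1}\},\qquad U_k:=\bigcap_{i\in N_k}L_i .$$

The *depth* $d$ of $x^0$ is the least $k\ge0$ with $I\subset N_{k+1}$, or $\infty$ if there is none.

This is a facial reduction scheme in the tradition of Ben-Israel et al. (1981), Borwein and Wolkowicz (1981) and Wang and Pang (1994). By induction, $N_k$ increases and $U_k$ decreases. If $N_k=N_{k-1}$ or $U_k=U_{k-1}$, then $N_l=N_k$ for all $l\ge k$. Hence a finite depth is at most $\min\{n,p+m-1\}$, and at most the number of nonaffine $\varphi_i$.

**Lemma 3.1** *For each $k\ge1$ there are $v^k\in U_{k-1}$ and $\xi^k\in\mathbb R^N_+$ such that*

(i) *$\langle a_i,v^k\rangle=0$ for $i\in N_k$, and $\langle a_i,v^k\rangle\le-1$ for $i\notin N_k$;*

(ii) *$\xi^k_i\ge1$ for $i\in N_k$, $\xi^k_i=0$ for $i\notin N_k$, and $\sum_i\xi^k_ia_i\perp U_{k-1}$.*

*Proof* For each $i\notin N_k$, choose $v\in\mathcal C\cap U_{k-1}$ with $\langle a_i,v\rangle\le-1$. The sum of these vectors satisfies (i). For $i\in N_k$, Farkas' lemma gives $-a_i\in\operatorname{cone}\{a_l\mid l\in N\}+U_{k-1}^\perp$. Adding these relations produces $\xi^k\ge0$ with $\xi_i^k\ge1$ on $N_k$ and $\sum_i\xi^k_ia_i\perp U_{k-1}$. The inner product with $v^k$ shows that the other entries vanish. □

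**Theorem 3.1** *Under* (H), *a feasible point $x^0$ is efficient if and only if it is an ASKKT point, and if and only if $d<\infty$. In that case $M(x^0,\varepsilon)\ge c\,\varepsilon^{-d}$.*

*Proof* We have recalled that efficiency implies ASKKT. Given an $\varepsilon$-triple $(x,\xi)$, put $\Sigma_k:=\sum_{i\notin N_k}\xi_i$ and take the inner product of the vector in (E1) with $v^k$. For $i\in N_{k-1}$, Lemma 2.1 gives $\langle\nabla\varphi_i(x),v^k\rangle=\langle a_i,v^k\rangle=0$. For the other indices, these two products differ by at most $C\varepsilon$. Thus $\Sigma_k\le C\varepsilon(1+\Sigma_{k-1})$, and (E2) implies

$$1\le\Sigma_k\le C\varepsilon\,\Sigma_{k-1}\qquad\text{whenever } k\ge1\text{ and }I\not\subset N_k. \tag{3}$$

If $d=\infty$, choose $k$ with $N_k=N_{k-1}$. Then (3) is impossible for small $\varepsilon$, so ASKKT fails. If $d<\infty$, using (3) for $k=1,\dots,d$ gives $\Sigma_0\ge c\varepsilon^{-d}$.

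Finally, let $d<\infty$, $x\in X$ and $f(x)\le f(0)$. Then $\langle a_i,x\rangle+h_i(x)\le0$ for all $i\in N$, so $x\in\mathcal C$. If $x\in U_{k-1}$, then $\langle a_i,x\rangle=h_i(x)=0$ for $i\in N_k$, and hence $x\in U_k$. Induction gives $\varphi_i(x)=0$ for $i\in N_{d+1}\supset I$. Thus $x^0$ is efficient. □

## 4 A sharp upper bound for the multipliers

The next lemma estimates how far a partial minimizer moves when the other variables are perturbed by $u$. The estimates (2) alone would give the order $\|u\|^{2/D}$. For $D\ge4$, convexity improves this to $\|u\|^{2/(D-1)}$, by a second-difference argument of the kind behind the inequality of Glaeser (1963).

**Lemma 4.1** *Let $h$ be a convex polynomial of degree at most $D$ with $h(0)=0$ and $\nabla h(0)=0$. Let $Y$ be a subspace such that $h>0$ on $Y\setminus\{0\}$. There are $r,C>0$ with the following property. If $\|u\|\le1$, $\eta\in[0,1]$, $y\in Y$, $\|y\|\le r$ and*

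$$h(u+y)\le h(u+y')+\eta\|y-y'\|\quad\text{for all }y'\in Y\text{ with }\|y'\|\le\|y\|, \tag{4}$$

*then $\|y\|\le C\big(\eta^{1/(D-1)}+\|u\|^{1/\theta}\big)$.*

*Proof* Let $G:=\nabla^2h(0)$. Write $y=w+z$, with $z\in Y\cap\ker G$ and $w\in Y$ orthogonal to that subspace. For small $r$ we have $h(w/2)\ge c\|w\|^2$. Lemma 2.1, applied on $Y$, gives $h(z)\ge c\|z\|^D$.

The function

$$E(\zeta):=h(\zeta+z)-h(\zeta)-\langle\nabla h(\zeta),z\rangle=\int_0^1(1-t)\langle\nabla^2h(\zeta+tz)z,z\rangle\,dt$$

is nonnegative, and its Hessian is $O(\|z\|^2)$ on bounded sets. For $\zeta:=u+w$, it follows that

$$2E(\zeta)\ge E(0)+E(2\zeta)-C\|\zeta\|^2\|z\|^2\ge h(z)-C\|\zeta\|^2\|z\|^2 .$$

Since $Gz=0$, we also have $|\langle\nabla h(\zeta),z\rangle|\le C\|\zeta\|^2\|z\|$. Therefore

$$h(\zeta+z)-h(\zeta)\ge c\|z\|^D-C\|\zeta\|^2\|z\|. \tag{5}$$

Combining (5) with (4) for $y'=0$ gives $h(\zeta)\le C\|u\|^2+\eta\|y\|+Cr\|\zeta\|^2$. By convexity, $h(\zeta)\ge2h(w/2)-h(-u)\ge c\|w\|^2-C\|u\|^2$. For small $r$, we obtain

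$$\|w\|^2\le C(\|u\|^2+\eta\|y\|). \tag{6}$$

If $D=2$, then $h(z)=0$, so $y=w$ and (6) proves the claim. If $D\ge4$, use (4) with $y'=w$. Together with (5) and (6), it gives $\|z\|^{D-1}\le C(\eta+\|u\|^2)$. By (6), the same bound holds for $\|w\|^{D-1}\le\|w\|^2$. □

We can now prove the first main result.

**Theorem 4.1** *Under* (H), *every efficient point $x^0$ of depth $d$ satisfies*

$$M(x^0,\varepsilon)\le C\,\varepsilon^{-\kappa_d(\theta)} .$$

*Proof* If $d=0$, then $(0,\xi^1)$ is an $\varepsilon$-triple for every $\varepsilon$. Let $d\ge1$. For $k=1,\dots,d+1$, put

$$\Phi_k:=\sum_i\xi^k_i\varphi_i,\qquad \hat h_k:=\sum_i\xi^k_ih_i,\qquad Y_k:=U_{k-1}\cap U_k^\perp .$$

The linear function $\Phi_k-\hat h_k$ vanishes on $U_{k-1}$. Both $\Phi_k$ and $\hat h_k$ are invariant under translations by $U_k$, and $\hat h_k>0$ on $Y_k\setminus\{0\}$. Define

$$\rho_k:=\varepsilon^{\theta^{d-k}},\qquad \omega_{d+1}:=1,\qquad \omega_k:=\omega_{k+1}\,\rho_k^{-(D-1)}\quad(1\le k\le d).$$

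Let $\xi:=\sum_{k=1}^{d+1}\omega_k\xi^k$ and $\Phi:=\sum_i\xi_i\varphi_i=\sum_k\omega_k\Phi_k$.

Choose $r\le1/d$ suitable in Lemma 4.1 for all pairs $(\hat h_k,Y_k)$. Let $x=y_1+\dots+y_d$ minimize $\Phi$ subject to $y_k\in Y_k$ and $\|y_k\|\le r$. Suppose that only $y_k$ is varied. Then $\Phi_1,\dots,\Phi_{k-1}$ do not change, and $\Phi_k$ changes as $\hat h_k(u+y_k)$ does, where $u:=y_1+\dots+y_{k-1}$. The remaining sum $\sum_{l>k}\omega_l\Phi_l$ is $C\omega_{k+1}$-Lipschitz on the unit ball. Hence (4) holds with $\eta=C\rho_k^{D-1}$. Since $\rho_{k-1}^{1/\theta}=\rho_k$, Lemma 4.1 and induction give $\|y_k\|\le C\rho_k$. In particular, $\|x\|\le C\varepsilon$.

The norm constraints are thus inactive, so $\nabla\Phi(x)$ is orthogonal to $Y_1+\dots+Y_d=U_d^\perp$. Its projection onto $U_d$ equals that of $\nabla\hat h_{d+1}(x)$, which is $O(\varepsilon)$. Moreover, $\xi_i\ge1$ on $N_{d+1}\supset I$. Hence $(x,\xi)$ is a $C\varepsilon$-triple, and $\|\xi\|_\infty\le C\omega_1=C\varepsilon^{-\kappa_d(\theta)}$. Rescaling $\varepsilon$ completes the proof. □

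For $D=2$, the two bounds meet.

**Corollary 4.1** *If all data of problem* (1) *are convex quadratic or affine, then every efficient point of depth $d$ satisfies $c\,\varepsilon^{-d}\le M(x^0,\varepsilon)\le C\varepsilon^{-d}$.*

The penalty sequences of Feng and Li (2018) also satisfy a complementarity condition, related to those of Andreani et al. (2010) and Maurya and Mishra (2022). The next example shows that imposing it can be much more expensive. In all examples, $x_0$ stands for the number $0$.

**Example 4.1** (The cost of complementarity) On $\mathbb R^d$, without constraints, let

$$f_k=x_k^D-x_{k-1}\quad(1\le k\le d),\qquad f_{d+1}=-x_d .$$

At the origin, $N_k=\{1,\dots,k\}$, so the depth is $d$. Suppose that an $\varepsilon$-triple also satisfies $\sum_i|\lambda_if_i(x)|\le\varepsilon$. By convexity, $\sum_i\lambda_if_i(y)\ge-2\varepsilon$ whenever $\|y-x\|\le1$. Taking $y_d=3\varepsilon$ and $y_{k-1}=y_k^D$ for $2\le k\le d$ gives $\lambda_1(3\varepsilon)^{D^d}\ge\varepsilon$. The exponent is therefore at least $D^d-1=\kappa_d(D)$. For $D=2$ this is $2^d-1$, whereas Corollary 4.1 gives $d$.

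To prove sharpness for $D\ge4$, we need a family of convex polynomials.

**Lemma 4.2** *Let $D\ge4$, $\beta\ge1$ and $v=(s,z_1,\dots,z_\beta)$. For all sufficiently small $\delta>0$, the polynomial*

$$\Gamma_\beta(s,z,t):=\|v\|^2+\|v\|^4+t^D+\delta\Big[(s^2+z_\beta^2)t^2-(s^2+sz_\beta)t-z_1\sum_{j=2}^\beta z_{j-1}z_j\Big]$$

*is convex, and it is strongly convex in $v$ with modulus one.*

*Proof* Put $\varrho^2:=s^2+z_\beta^2$. The Hessian of $\|v\|^2+\|v\|^4$ has eigenvalues at least $2+4\|v\|^2$. The Hessian of the bracket in $v$ has eigenvalues at least $-C(1+\|v\|)$, because $2t^2-C|t|$ is bounded below. For small $\delta$, the eigenvalues of $\nabla^2_{vv}\Gamma_\beta$ are thus at least $1+\|v\|^2$. Moreover,

$$\partial_t^2\Gamma_\beta\ge t^{D-2}+2\delta\varrho^2,\qquad\|\nabla_v\partial_t\Gamma_\beta\|^2\le C\delta^2\varrho^2(1+t^2).$$

Since $(1+\|v\|^2)\,\partial_t^2\Gamma_\beta\ge\varrho^2(t^{D-2}+2\delta)\ge\delta\varrho^2(1+t^2)$, the Schur complement is nonnegative when $C\delta\le1$. □

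**Example 4.2** (Theorem 4.1 is sharp) Let $D\ge4$ and $\Gamma(s,t):=\Gamma_1(s,0,t)=s^2+s^4+t^D+\delta s^2(t^2-t)$. On $\mathbb R^d$, without constraints, take

$$f_k=\Gamma(x_{k-1},x_k)-x_{k-1}\quad(1\le k\le d),\qquad f_{d+1}=-x_d .$$

Again $N_k=\{1,\dots,k\}$, and the origin has depth $d$. For an $\varepsilon$-triple, the $k$th component of (E1) gives $\lambda_k\,\partial_t\Gamma(x_{k-1},x_k)\ge\lambda_{k+1}/2$. Hence

$$Dx_k^{D-1}\ge\frac{\lambda_{k+1}}{2\lambda_k}+\frac\delta2\,x_{k-1}^2 .$$

It follows that $x_k>0$ and $x_{k-1}\le Cx_k^\theta$. Starting from $x_d\le\varepsilon$, we obtain $x_k\le C\varepsilon^{\theta^{d-k}}$, and so

$$\lambda_1\ge c\prod_{k=1}^d x_k^{-(D-1)}\ge c\,\varepsilon^{-\kappa_d(\theta)} .$$

Only $\lambda_{d+1}\ge1$ is needed here, since $\lambda_k\ge\lambda_{k+1}$ then follows by downward induction. Treating $f_1,\dots,f_d$ as constraints shows that the bound is sharp for scalar problems too.

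## 5 Uniform approximation by properly efficient points

The constant in Theorem 4.1 depends on $x^0$, and the approximating points need not be feasible. Under linear constraints, we can remove both defects. The proof shrinks the large gaps between consecutive weights, in the spirit of the layering of Vavasis and Ye (1996). Its second step is a nonlinear counterpart of the uniform boundedness of weighted projections (Stewart 1989).

**Theorem 5.1** *Assume* (H). *Suppose that all $g_j$ are affine and that exactly $q\ge1$ objectives are nonaffine. For each $R>0$ there are $C,\varepsilon_0>0$ such that the following holds. For every efficient point $x^0$ with $\|x^0\|\le R$ and every $\varepsilon\in(0,\varepsilon_0]$, there are weights*

$$1\le\lambda_i\le C\varepsilon^{-\kappa_q(\sigma)},\qquad i\in I,$$

*and a minimizer $x$ of $\sum_i\lambda_if_i$ over $X$ with $\|x-x^0\|\le\varepsilon$. If $q=p$, the exponent can be lowered by $D-1$.*

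*Proof* Let $f_1,\dots,f_q$ be the nonaffine objectives, and let $F$ be the sum of the others. Put

$$X':=\{x\in X\mid f_i(x)\le f_i(x^0),\ i>q\}.$$

The gradients $b_j$ of the constraints defining $X'$ do not depend on $x^0$. Let $K$ be the cone generated by those active at $x^0$.

For $k\le q$, put $a_k:=\nabla f_k(x^0)$ and $h_k(u):=f_k(x^0+u)-f_k(x^0)-\langle a_k,u\rangle$. Let $P_k$ be the projection onto $L(f_k)^\perp$, and set

$$W_k:=\sum_{i\le k}L(f_i)^\perp,\qquad\rho_k:=\varepsilon^{\sigma^{q-k}},\qquad\eta_k:=\rho_k^{D-1}.$$

Finally, put $a_{q+1}:=\nabla F$ and $W_{q+1}:=W_q$. There are only finitely many possible cones $K$ and orderings of the objectives, so all constants below are independent of $x^0$.

*Step 1.* We show that, after reordering $f_1,\dots,f_q$, there are $\lambda_1,\dots,\lambda_{q+1}>0$ and $r_k\in W_k$ such that

$$\sum_{k=1}^{q+1}\lambda_ka_k+\sum_{k=1}^qr_k\in-K, \tag{7}$$

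$$\|r_k\|\le C\eta_k\lambda_k,\qquad\frac{\eta_k}2\le\frac{\lambda_{k+1}}{\lambda_k}\le2\qquad(1\le k\le q). \tag{8}$$

We use the following correction. By Lemma 2.1, the subspace $S_k:=W_k+\operatorname{span}\{a_1,\dots,a_k\}$ does not depend on $x^0$. Suppose that $s\in S_k$, $s+e\in-K$ and $\tau\ge0$. The polyhedron $\{s'\in S_k\mid s'+\tau e\in-K\}$ contains $\tau s$. By Hoffman's bound, it therefore contains a point

$$s'=s+\sum_{i\le k}\alpha_ia_i+r,\qquad r\in W_k,\quad|\alpha_i|+\|r\|\le C|\tau-1|\,\|e\|. \tag{9}$$

The coefficient bounds are uniform because the vectors $a_i-\nabla f_i(0)\in W_k$, $i\le\min\{k,q\}$, are bounded.

Take an $\eta_1$-triple $(x',\lambda,\mu)$ at $x^0$. Split each multiplier of an affine objective as $1+(\lambda_i-1)$, absorb the second parts and $\mu$ into $K$, and give $F$ the weight $\lambda_{q+1}:=1$. Reorder so that $\lambda_1\ge\dots\ge\lambda_{q+1}$, and put $r_k:=\lambda_k(\nabla f_k(x')-a_k)$. Then $r_k\in W_k$ and $\|r_k\|\le C\eta_k\lambda_k$, and (7) holds up to an error $e$ with $\|e\|\le\eta_1$. Remove this error by (9) with $k=q+1$ and $\tau=0$, adding $\alpha_i$ to $\lambda_i$ and $r$ to $r_q$.

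Now treat $k=1,\dots,q$ in turn. If $\lambda_{k+1}\ge\eta_k\lambda_k$, do nothing. Otherwise, let $s$ be the sum of the terms in (7) with index at most $k$, and let $e$ be the rest. Then $\|e\|\le C\lambda_{k+1}$. Apply (9) with $\tau:=\eta_k\lambda_k/\lambda_{k+1}$. That is, multiply $\lambda_i$ and $r_i$ by $\tau$ for $i>k$, add $\alpha_i$ to $\lambda_i$ for $i\le k$, and add $r$ to $r_k$.

The corrections are $O(\eta_k\lambda_k)$. Hence (7) and the bounds on the $r_i$ persist, the $k$th ratio becomes $(1+O(\varepsilon))\eta_k$, and every other ratio changes by a factor $1+O(\varepsilon)$. After the last index, (8) holds.

*Step 2.* Write the left side of (7) as $-\nu$, with $\nu\in K$. The increment of $\sum_{k\le q}\lambda_kf_k+\lambda_{q+1}F$ from $x^0$ to $x^0+u$ is

$$\Psi(u)=\sum_{k=1}^q\big(\lambda_kh_k(u)-\langle r_k,u\rangle\big)-\langle\nu,u\rangle .$$

Let $u$ minimize $\Psi$ over $\Omega:=\{u\mid x^0+u\in X',\ \|u\|_\infty\le1/n\}$. Put $\pi_0:=0$ and $\pi_k:=\max_{i\le k}\|P_iu\|$.

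For $0\le k\le q$, consider the following linear system in $u'$. We require $P_iu'=P_iu$ for $i\le k$. We also require each coordinate of $u'$, and each $\langle b_j,u'\rangle$, to lie between zero and its value at $u$. The vector $u$ solves this system, and the origin can violate only the equations. By Hoffman's bound, there is a solution $u^k$ with $\|u^k\|\le C\pi_k$.

We have $u^k\in\Omega$ and $-\langle\nu,u^k\rangle\le-\langle\nu,u\rangle$. The first $k$ summands of $\Psi$ agree at $u$ and $u^k$. For $k<q$, the inequality $\Psi(u)\le\Psi(u^k)$, together with (2) and (8), therefore gives

$$\sum_{k<i\le q}\lambda_i\|P_iu\|^D\le C\lambda_{k+1}\pi_k^2+C\sum_{k<i\le q}\lambda_i\rho_i^{D-1}\pi_i .$$

Note that $\pi_i^D\le\pi_k^2+\sum_{k<j\le i}\|P_ju\|^D$, and that $\lambda_i\le C\lambda_j$ for $j\le i$. We may thus replace $\|P_iu\|$ by $\pi_i$ on the left. Young's inequality then yields

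$$\sum_{k<i\le q}\lambda_i\pi_i^D\le C\lambda_{k+1}\pi_k^2+C\sum_{k<i\le q}\lambda_i\rho_i^D. \tag{10}$$

Suppose that $\pi_k^2\le C\rho_{k+1}^D$, as is true for $k=0$. Choose $l\in\{k+1,\dots,q\}$ maximizing $\lambda_l\rho_l^D$. Then (10) gives $\pi_l\le C\rho_l$. If $l<q$, we can repeat the argument with $k=l$, because $\rho_l^2=\rho_{l+1}^D$. After at most $q$ rounds, we obtain $\pi_q\le C\varepsilon$.

Thus $\|u^q\|\le C\varepsilon$, while $\Psi(u^q)\le\Psi(u)$. The box constraint is inactive at $u^q$. By convexity, $x:=x^0+u^q$ minimizes $\sum_{k\le q}\lambda_kf_k+\lambda_{q+1}F$ over $X'$.

*Step 3.* Scale the weights so that the least is one. By (8), the largest is at most $C\prod_k\eta_k^{-1}=C\varepsilon^{-\kappa_q(\sigma)}$.

The linear constraints of $X'$ admit KKT multipliers at $x$. By Carathéodory's theorem, we may take them supported on linearly independent $b_j$, so they obey the same bound. For each affine objective $f_i$, add the multiplier of $f_i\le f_i(x^0)$ to its weight $\lambda_{q+1}$. Then $x$ satisfies the KKT conditions for the resulting weighted sum over $X$, and hence minimizes it.

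If $q=p$, then $F=0$, so we discard $\lambda_{q+1}$ and the factor $\eta_q^{-1}$. Rescaling $\varepsilon$ finishes the proof. □

In particular, the proximity measure of Feng and Li (2018, Definition 6.1) vanishes at the point $x$ when $\lambda_{\max}=C\varepsilon^{-\kappa_q(\sigma)}$.

**Corollary 5.1** *Let the objectives be convex quadratic or affine, with $q$ of them nonaffine, and let the constraints be affine. Suppose that $\ell:=\min\{q,p-1\}\ge1$. For large $\Lambda$, every efficient point in a given bounded set lies within $C\Lambda^{-1/\ell}$ of a weighted-sum minimizer with weights in $[1,\Lambda]$. The exponent $1/\ell$ cannot be improved in general.*

*Proof* The estimate is Theorem 5.1 with $D=2$. Without constraints, a weighted-sum minimizer within $\varepsilon$ of $x^0$ gives an $\varepsilon$-triple. Sharpness thus follows from Theorem 3.1 and Example 4.1 with $D=2$ and $d=\ell$. If $q=p$, add the square of a new variable to $f_{d+1}$. If $p>q+1$, append zero objectives. □

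For $D\ge4$, passing from $\theta$ to $\sigma$ is unavoidable.

**Example 5.1** (The exponent $\kappa_q(\sigma)$ is sharp) Let $D\ge4$ and $\beta_k:=(\sigma-1)\sigma^{q-k}$. The variables are $w$, $x_1,\dots,x_q$ and $z^k_j$ for $1\le k\le q$, $2\le j\le\beta_k$. Put $z^k:=(w,z^k_2,\dots,z^k_{\beta_k})$. Without constraints, take

$$f_k=\Gamma_{\beta_k}(x_{k-1},z^k,x_k)-x_{k-1}\quad(1\le k\le q),\qquad f_{q+1}=-x_q,\quad f_{q+2}=w,\quad f_{q+3}=-w .$$

Let $\bar x$ be the point at which $w=2\varepsilon$, all $x_k=0$, and the remaining variables minimize $\Gamma_{\beta_k}(0,z^k,0)$. Strong convexity gives $\|\bar x\|=O(\varepsilon)$.

This point is efficient. Indeed, a point that is no worse in any objective has the same $w$. Since $\Gamma_\beta(0,z,t)\ge\Gamma_\beta(0,z,0)+t^D$, the objectives $f_1,\dots,f_q$ successively force its other coordinates to be those of $\bar x$.

Consider an $\varepsilon$-triple at $\bar x$. Then $\varepsilon\le w\le3\varepsilon$, and all coordinates are $O(\varepsilon)$. Fix $k$ and write $s=x_{k-1}$, $t=x_k$, $z=z^k$, $\beta=\beta_k$ and $\gamma=\lambda_{k+1}/\lambda_k$. The $x_k$-component of (E1) gives $\partial_t\Gamma_\beta\ge\gamma/2$, that is,

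$$\gamma/2+\delta s(s+z_\beta)\le Dt^{D-1}+2\delta(s^2+z_\beta^2)t. \tag{11}$$

In particular, $\gamma\le1$.

If $\beta\ge2$, the $z_j$-components of (E1) give $|\partial_{z_j}\Gamma_\beta|\le\varepsilon/\lambda_k\le\varepsilon\gamma$ for $2\le j\le\beta$. This means that

$$T(z_2,\dots,z_\beta)^{\top}=\delta w^2e_1+\delta st\,e_{\beta-1}+O(\varepsilon\gamma).$$

Here $e_j$ are the coordinate vectors, and $T$ is tridiagonal, with diagonal entries in $[2,3]$ and off-diagonal entries $-\delta w$. The matrix $T^{-1}$ is bounded, and its bottom left entry is $(\delta w)^{\beta-2}/\det T$. With $\rho_k=\varepsilon^{\sigma^{q-k}}$, we obtain

$$z_\beta=\alpha+O(|st|+\varepsilon\gamma),\qquad c\rho_k^{\sigma-1}\le\alpha\le C\rho_k^{\sigma-1}.$$

This also holds for $\beta=1$, with $\alpha=w$.

If $s\ge0$, the left side of (11) is at least $c(\gamma+s^2+s\alpha)>0$, so $t>0$. By induction, all $x_k$ are positive. The right side of (11) is at most $Dt^{D-1}+C\alpha^2t+C\varepsilon(s^2+\gamma)$. Therefore

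$$\gamma+s\alpha\le C(t^{D-1}+\alpha^2t).$$

Consequently, $x_k\le C\rho_k$ implies both $\lambda_{k+1}/\lambda_k\le C\rho_k^{D-1}$ and $x_{k-1}\le C\rho_k^\sigma$. Starting from $x_q\le\varepsilon=\rho_q$ and using $\rho_k^\sigma=\rho_{k-1}$, we conclude that

$$M(\bar x,\varepsilon)\ge c\,\varepsilon^{-\kappa_q(\sigma)} .$$

The same bound applies to the largest weight of any weighted-sum minimizer within $\varepsilon$ of $\bar x$, when all weights are at least one. In contrast, each fixed efficient point of this problem has depth at most $q$. Its exponent is at most $\kappa_q(\theta)$, which is strictly smaller than $\kappa_q(\sigma)$ for $q\ge2$.

## 6 Concluding remarks

For convex polynomial problems, the same expression $\kappa$ appears with three different bases. The sharp base at a fixed efficient point is $\max\{1,(D-1)/2\}$ (Theorem 4.1). Under linear constraints, the sharp base for a bound that is uniform over bounded sets of efficient points is $D/2$ (Theorem 5.1). Adding complementarity can force the base $D$ (Example 4.1).

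Two questions remain. For $D\ge4$, the depth does not determine the exponent of an individual problem, and we have no formula for that exponent. Also, Theorem 5.1 fails for curved constraints. With $f=(x_1^2,-x_2)$ and $g=x_2^2-x_1$, approaching the origin within $\varepsilon$ requires a weight ratio of order $\varepsilon^{-3}$, although $q=1$. It would be useful to find the sharp uniform rate in that setting.
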